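\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cp}{\mathsf C}
\newcommand{\amp}{\mathsf E}
\newcommand{\lh}{\widehat\ell}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{The Exact Capacity of One-Step Least-Squares\\ Density Ratio Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-step score-based density ratio estimation fits $K$ coefficient functions by least squares and returns a fixed linear combination of them as the log-density ratio. We determine how large a discrepancy such an estimator can represent when the interpolation path, temporal dictionary and loss weights are all chosen optimally. We study the population minimizer, over unrestricted coefficient functions, of a pointwise quadratic loss that uses one data draw per training example. Uniformly over log-ratios bounded above by $\Delta$, error at most $\eps$ with probability $1-\delta$ requires, and is achieved with,
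\[
K=(1-\delta+o(1))\,\Delta/\cp(\eps)\qquad(\Delta\to\infty).
\]
The capacity $\cp(\eps)$ is explicit for every $\eps$ and is close to $2\pi^2/\log(4\pi/\eps)$ nats per output for small $\eps$. The plain mixture path attains it. On a variance-preserving path, one pair of Gaussian mixtures forces linear growth in $\Delta$ for all temporal dictionaries at once, including learned ones. With no bound on the ratio, the optimal overlap-weighted squared error is $e^{-2\pi\sqrt K}$ up to absolute constants. These lower bounds come from one sharp integral inequality for rational approximation of the logarithm.
\end{abstract}

\noindent\textbf{Keywords:} density ratio estimation, time score matching, minimax design, rational approximation, density chasm

\section{Introduction}

Density ratio estimation (DRE) seeks $r=p_1/p_0$ from samples of two densities. It is hardest when $\log r$ reaches many nats, a regime known as the density chasm \citep{rhodes}. Score-based methods connect the densities by a path $\{p_t\}$ and use
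\begin{equation}\label{eq:path}
\log r(x)=\int_0^1\partial_t\log p_t(x)\dd t ,
\end{equation}
where the integrand, called the time score, is learned by least squares \citep{choi}.

\citet{osdre} remove the numerical integration in \eqref{eq:path}. Their estimator, OS-DRE, models the time score as $\sum_{k\le K}h_k(x)g_k(t)$ and returns
\begin{equation}\label{eq:osdre}
\lh(x)=\sum_{k=1}^K h_k(x)\,\bar g_k,\qquad \bar g_k=\int_0^1g_k(t)\dd t .
\end{equation}
A single network evaluation with $K$ outputs then replaces the solver. They prove convergence rates in $K$ for several radial basis dictionaries. The discrepancy between $p_0$ and $p_1$ enters their bounds only through a norm of the unknown time score and an assumed integration constant. The theory therefore leaves a basic question open. \emph{How many nats can $K$ outputs carry, and can a better path or dictionary increase that number?}

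We answer this question with the exact constant, for the estimator that training aims at: the population minimizer over unrestricted coefficients. Each output carries $\cp(\eps)$ nats at accuracy $\eps$, where
\[
\cp(1)\approx7.8,\qquad \cp(0.1)\approx4.1,\qquad \cp(0.01)\approx2.8 .
\]
For instance, the size $K=400$ used in most experiments of \citet{osdre} can guarantee one-nat accuracy over at most about $3100$ nats.

The reason is algebraic. If $p_1$ moves along a line segment, the normal equations of the loss move linearly. Their solution is then a rational function of degree at most $K$, while the target is a logarithm. We show that every real rational function $R$ of degree at most $K$ satisfies
\begin{equation}\label{eq:intro-law}
\int_{-\infty}^{\infty}\log\Big(1+\frac{4\pi^2}{(R(e^u)-u)^2}\Big)\dd u\le4\pi^2(K+1),
\end{equation}
with equality for a $K$-parameter family of OS-DRE estimators. A design can thus move precision from one value of $\log r$ to another, but the total is limited by $K$.

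Our contributions, all for pointwise quadratic losses, are as follows.
\begin{itemize}
\item We find the exact capacity over all designs with an affine readout and one data draw per training example (Theorem~\ref{thm:capacity}). The converse is nonasymptotic and holds even if $p_0$ is known. It also covers fixed-node quadrature of the exact time score.
\item We give two Gaussian mixtures for which, on the trigonometric variance-preserving path and under a mild condition on the time weight, no learned temporal dictionary exceeds this capacity (Theorem~\ref{thm:learned}).
\item We show that the minimax overlap-weighted squared error over all pairs of densities has order $e^{-2\pi\sqrt K}$, and we give a closed-form dictionary that attains it (Theorem~\ref{thm:risk}).
\item We prove \eqref{eq:intro-law} (Theorem~\ref{thm:law}). As a by-product of our bounds, we obtain the quadrature rate for relative entropy conjectured by \citet{faust} (Corollary~\ref{cor:ff}).
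\end{itemize}

\paragraph{Theory Roadmap.}
Section~\ref{sec:setup} defines the estimators and reduces them to rational functions. Section~\ref{sec:law} states the integral inequality and derives the capacity constant. Section~\ref{sec:main} gives the estimation results. All proofs are in the appendix.

\section{Related Works}

Least-squares DRE was developed by \citet{kanamori} for the ratio itself and by \citet{yamada} for ratios against a mixture. Telescoping estimation \citep{rhodes} and time score matching \citep{choi} introduced intermediate distributions. Later work designs paths and objectives for stability or low variance \citep{d3re,mvp,yu}. \citet{yu} bound the quadrature error by a path-dependent Lipschitz constant and leave the comparison between paths open. \citet{osdre} bound the error of particular dictionaries and suggest adaptive centers as an extension. These are upper bounds for given designs. We optimize over designs and prove matching lower bounds. The obstruction we find remains with infinite data, so it differs from the sample-size barrier of \citet{mcallester}.

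The closest construction is due to \citet{bach}, who estimates log-ratios through a continuum of least-squares problems along the mixture path. \citet{faust} study finite quadratures of the same kind of integral representation, with quantum information in view. Our optimal designs also use the mixture path, and we do not claim that representation as new.

The approximation theory has a long history. Root-exponential rates and integral lower bounds go back to \citet{newman}. Bounds by condenser capacity are due to \citet{gonchar69,gonchar78}, with $L^p$ versions by \citet{levin}. For uniform approximation of $\log$ on an interval, this theory already gives the leading small-$\eps$ behavior $2\pi^2/\log(1/\eps)$. Our upper bounds use three standard devices: the trapezoidal rule \citep{trefethen}, rational interpolation of Markov functions \citep{gonchar78,beckermann}, and tapered nodes \citep{ganelius}. Estimation requires a converse that holds on arbitrary sets, since an estimator may fail with positive probability. Inequality~\eqref{eq:intro-law} supplies one, with the exact constant at every $\eps$. To our knowledge, this inequality, its consequence for arbitrary sets, and their use to bound all DRE designs are new.

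\section{One-Step Least-Squares Estimation}\label{sec:setup}

\subsection{Problem Statement}

Fix a reference density $p_0$ on $\R^d$. Let $\mathcal P_\Delta$ be the set of densities $p_1\le e^\Delta p_0$, and let $\mathcal P=\bigcup_{\Delta}\mathcal P_\Delta$.

\begin{definition}[Design]\label{def:design}
A \emph{design with $K$ outputs and order $m$} assigns to each $p_1\in\mathcal P$ a positive semidefinite $K\times K$ matrix field $A(x)$ and a vector field $b(x)$, which define the loss
\[
\mathcal L(h)=\int\big(h(x)^\top A(x)h(x)-2b(x)^\top h(x)\big)\dd x .
\]
For all $q,q'\in\mathcal P$ there must be fields $A_j\succeq0$ and $b_j$ such that, for $p_1=wq+(1-w)q'$ and every $w\in(0,1)$,
\begin{equation}\label{eq:poly}
A=\sum_{j=0}^mw^j(1-w)^{m-j}A_j,\qquad b=\sum_{j=0}^mw^j(1-w)^{m-j}b_j\quad\text{a.e.}
\end{equation}
The design also has an affine readout $(c_0(x),c(x))$ that does not depend on $p_1$. Its estimate is
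\[
\lh(x)=c_0(x)+c(x)^\top A(x)^{+}b(x),
\]
where $A^+$ is the pseudoinverse. A \emph{tuned design} is selected measurably from a random seed and a pilot sample of $N$ independent draws from $p_1$. The size $N$ is any finite number fixed in advance.
\end{definition}

Every ingredient may depend on $p_0$ and on $x$. For tuned designs, probabilities and expectations include the seed and the pilot sample.

\begin{example}[OS-DRE]\label{ex:osdre}
Suppose $X_t\sim p_t$ is generated from $m$ independent draws from $p_1$, together with any draws from $p_0$ and any other randomness. Time score matching with weight $\lambda$ and dictionary $g=(g_1,\dots,g_K)$ has
\[
A(x)=\int_0^1\lambda\,p_t(x)\,gg^\top\dd t,\qquad b(x)=\int_0^1\lambda\,\partial_tp_t(x)\,g\dd t,\qquad c_0=0,\quad c=\bar g,
\]
whenever the integrals exist. Conditioning on how many of the $m$ draws come from $q$ gives \eqref{eq:poly}. The same argument covers conditional objectives with sample-dependent weights. The interpolants of \citet{osdre}, built from independent endpoint samples, have $m=1$. A separate unrestricted head for the data score does not change the minimizer $h$.
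\end{example}

\begin{example}[Fixed-Node Quadrature]\label{ex:quad}
A $K$-node rule applied to the exact time score of such a path is a design, with $A=\operatorname{diag}(p_{t_k}(x))$ and $b_k=\partial_tp_t(x)|_{t=t_k}$. Here $K$ is the number of function evaluations.
\end{example}

The definition excludes logistic losses, adaptive-step solvers, and losses that differentiate $h$ in $x$, such as that of \citet{guth}.

The \emph{degree} of a rational function is the larger of the degrees of its numerator and denominator.

\begin{lemma}[Rationality]\label{lem:rational}
Along a segment $p_1=wq+(1-w)q'$, the estimate of a design is $\lh(x)=R_x(w)$ a.e., where $R_x$ is a real rational function of degree at most $mK$ with no pole in $(0,1)$.
\end{lemma}
The proof is in Appendix~\ref{pf:rational}.

\subsection{Anchor Dictionaries on the Mixture Path}

The mixture path $p_t=(1-t)p_0+tp_1$ is sampled by choosing one of the two endpoints at random, so it has order one. Where $0<r<\infty$, its time score is
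\[
s_r(t)=\frac{r-1}{D_r(t)},\qquad D_r(t)=1-t+tr .
\]
With $\sigma(u)=1/(1+e^{-u})$, $r=e^u$ and $t=\sigma(-v)$, a direct calculation gives
\begin{equation}\label{eq:sigmoid}
t(1-t)\,s_r(t)=\sigma(u-v)-\sigma(-v).
\end{equation}

Choose real \emph{anchors} $u_1,\dots,u_K$, with repetitions allowed, and put $r_k=e^{u_k}$. The \emph{anchor design} is OS-DRE on the mixture path with $\lambda=1$ and a dictionary spanning
\[
\mathcal V=\Big\{q(t)\Big/\prod_{k=1}^KD_{r_k}(t):\ q\text{ a real polynomial},\ \deg q<K\Big\}.
\]
For distinct nonzero anchors one can take $g_k=1/D_{r_k}$, with $\bar g_k=u_k/(r_k-1)$. Training uses only samples, since for uniform $t$
\[
\mathcal L(h)=\E\langle h(X_t),g(t)\rangle^2-2\,\E_{p_1}\langle h,\bar g\rangle+2\,\E_{p_0}\langle h,\bar g\rangle .
\]

\begin{lemma}[Error of the Anchor Design]\label{lem:anchor}
Where $r=e^u\in(0,\infty)$, the anchor design returns $\lh=R(r)$ for a function $R$ with the following properties.
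\begin{enumerate}
\item[(i)] $R(r)=\sum_{i=1}^Ka_is_r(t_i)$ with $a_i\ge0$ and $t_i\in(0,1)$. If $0$ is an anchor, then $\sum_ia_i=1$.
\item[(ii)] The error $u-R(e^u)$ lies between $0$ and $u$. It vanishes at every anchor, and adding anchors cannot increase its absolute value.
\item[(iii)] If the anchor $u_j$ lies in the closed interval between $0$ and $u$, then
\[
|R(e^u)-u|\le4(u-u_j)^2\prod_{k\ne j}\tanh^2\frac{u-u_k}{4}.
\]
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{pf:anchor}.

\section{A Conservation Law for Precision}\label{sec:law}

\subsection{The Integral Inequality}

We measure the precision of an error $y$ by $\Lambda(y)=\log(1+4\pi^2/y^2)$.

\begin{theorem}[Conservation of Precision]\label{thm:law}
Every real rational function $R$ of degree at most $n$ satisfies
\[
\int_{\R}\Lambda\big(R(e^u)-u\big)\dd u\le4\pi^2(n+1).
\]
Equality holds for the anchor design with any $n$ distinct nonzero anchors.
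\end{theorem}

The proof, in Appendix~\ref{pf:law}, has two steps. The argument principle shows that $R(w)-\log w$ takes almost every value at most $n+1$ times in the upper half-plane. Green's identity then converts this count into a bound on the positive axis.

\subsection{The Capacity Constant}

The extremal estimator is a staircase of logistic steps with height and spacing $\omega>0$. Its error is the odd, $\omega$-periodic function
\begin{equation}\label{eq:saw}
\Psi_\omega(u)=\omega\sum_{k\in\mathbb Z}\big[\sigma(u-k\omega)-\sigma(-k\omega)\big]-u
=2\pi\sum_{j\ge1}\frac{\sin(2\pi ju/\omega)}{\sinh(2\pi^2j/\omega)} .
\end{equation}
Write $\amp(\omega)=\max_u\Psi_\omega(u)$ for its amplitude.

\begin{lemma}[The Logistic Staircase]\label{lem:saw}
\leavevmode
\begin{enumerate}
\item[(i)] $\amp$ is a continuous increasing bijection of $(0,\infty)$. Its inverse $\cp=\amp^{-1}$, the \emph{capacity}, satisfies $\cp(\eps)=2\pi^2/(\log(4\pi/\eps)+O(\eps))$ as $\eps\to0$.
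\item[(ii)] For every real $c$ with $|c|<\amp(\omega)$, we have $\int_0^\omega\Lambda(\Psi_\omega(v)-c)\dd v=4\pi^2$.
\end{enumerate}
\end{lemma}

Averaging Theorem~\ref{thm:law} over vertical shifts of $R$ and using part (ii) gives the next bound.

\begin{corollary}[Size of the Accurate Set]\label{cor:measure}
For every real rational function $R$ of degree at most $n$ and every $\eps>0$, the set $\{u\in\R:|R(e^u)-u|\le\eps\}$ has Lebesgue measure at most $(n+1)\cp(\eps)$.
\end{corollary}
Both statements are proved in Appendix~\ref{pf:saw}.

\section{Capacity and Approximation Error}\label{sec:main}

\subsection{The Number of Outputs Required by a Discrepancy}

Let $K^\star(\Delta,\eps,\delta)$ be the least $K$ for which some tuned design of order one satisfies
\[
\Pr_{X\sim p_1}\big(|\lh(X)-\log r(X)|\le\eps\big)\ge1-\delta\qquad\text{for every }p_1\in\mathcal P_\Delta .
\]

\begin{theorem}[Exact Capacity]\label{thm:capacity}
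Fix any reference density $p_0$ and any $\eps>0$.
\begin{enumerate}
\item[(i)] For every $\Delta>0$, every tuned design with $K$ outputs and order $m$ satisfies
\[
\inf_{p_1\in\mathcal P_\Delta}\ \Pr_{X\sim p_1}\big(|\lh(X)-\log r(X)|\le\eps\big)\le\frac{(mK+1)\,\cp(\eps)}{\Delta}.
\]
\item[(ii)] For every $\delta\in(0,1)$,
\[
\lim_{\Delta\to\infty}\frac{K^\star(\Delta,\eps,\delta)}{\Delta}=\frac{1-\delta}{\cp(\eps)} .
\]
The limit is attained on the mixture path, both by OS-DRE and by fixed-node quadrature. These designs are randomized, use no pilot sample, and access $p_0$ only through samples.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{pf:capacity}.

The theorem settles two comparisons in the worst case over $\mathcal P_\Delta$. First, no diffusion, bridge or optimized schedule of order one has a higher capacity than the mixture path, although that path never moves a sample. Second, one evaluation with $K$ outputs has the same capacity as $K$ evaluations of a perfect time-score network at fixed nodes. The one-step construction therefore loses nothing against such a solver, but its width must grow linearly with $\Delta$.

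\subsection{Learned Dictionaries}

The hard densities in Theorem~\ref{thm:capacity} have piecewise constant ratios and are chosen after the tuning rule. One might hope to do better on smooth data with a dictionary fitted to the true pair. The next result shows that this fails in general for a standard Gaussian path.

Given $\Delta$, set $d=\lceil\Delta^2\rceil$, $L=\sqrt{7\Delta}$ and $w_j=e^{-2\Delta-j\Delta/d}$ for $1\le j\le d$. With $\mathbf e_j$ the coordinate vectors of $\R^d$, define
\begin{equation}\label{eq:pair}
p_0\propto\mathcal N(0,I)+\sum_{j=1}^dw_j\,\mathcal N(L\mathbf e_j,I),\qquad p_1=\frac1d\sum_{j=1}^d\mathcal N(L\mathbf e_j,I).
\end{equation}
For large $\Delta$ we have $r\le e^{3\Delta}$, and under $p_1$ the log-ratio spreads over about $\Delta$ nats.

\begin{theorem}[One Pair for All Dictionaries]\label{thm:learned}
Connect the pair \eqref{eq:pair} by $X_t=\cos(\pi t/2)X_0+\sin(\pi t/2)X_1$, with independent endpoints. Fix $\eps>0$. As $\Delta\to\infty$, the OS-DRE estimate of Example~\ref{ex:osdre} satisfies
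\[
\Pr_{X\sim p_1}\big(|\lh(X)-\log r(X)|\le\eps\big)\le(1+o(1))\,\frac{(K+1)\,\cp(\eps)}{\Delta}.
\]
The bound is uniform over all $K$, all weights $\lambda(t)>0$ with $\int_0^1\lambda\cdot\int_0^1\lambda^{-1}\le e^{\Delta/4}$, and all $g_1,\dots,g_K\in L^2(\lambda\dd t)$.
\end{theorem}
The proof is in Appendix~\ref{pf:learned}. The theorem covers any choice of kernels, centers and widths shared across $x$, however it is learned.

\subsection{Distribution-Free Approximation Error}

We now drop the bound on the ratio and weight the error by the overlap:
\[
\mathcal R(\lh)=\int\min(p_0,p_1)\,(\lh-\log r)^2\dd x ,
\]
with integrand zero where the minimum vanishes. This weight is within a factor of two of $p_0p_1/(p_0+p_1)$, which is proportional to the Fisher information that a class label carries about the log-odds.

\begin{theorem}[Optimal Root-Exponential Rate]\label{thm:risk}
\leavevmode
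\begin{enumerate}
\item[(i)] For every $p_0$, every tuned design with $K$ outputs and order $m$ satisfies
\[
\sup_{p_1\in\mathcal P}\E\,\mathcal R(\lh)\ge e^{-2\pi\sqrt{mK+1}} .
\]
\item[(ii)] There is an absolute constant $C$ and, for each $K\ge1$, an anchor design such that, for all densities $p_0,p_1$ and all coefficient functions $h\in L^2(p_0+p_1)$,
\[
\mathcal R\big(\langle h,\bar g\rangle\big)\le Ce^{-2\pi\sqrt K}+2\big(\mathcal L(h)-\min\mathcal L\big).
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{pf:risk}.

For order one, the minimax value is thus $\Theta(e^{-2\pi\sqrt K})$. Part (ii) needs no smoothness, no density lower bound and no assumed integration constant. It also applies to imperfectly trained networks, through their excess loss. Making the approximation term as small as a sampling error of order $1/n$ takes $K=(1+o(1))(\log n)^2/(4\pi^2)$ outputs.

The same tools settle a quadrature question. Define
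\[
E_K=\inf_{b_i>0,\ t_i\in[0,1]}\ \sup_{r>0,\,r\ne1}\ \frac{2}{(r-1)^2}\,\Big|r\log r-r+1-\sum_{i=1}^Kb_i\frac{(r-1)^2}{D_r(t_i)}\Big| .
\]
This is the quantity $\epsilon^{[K]}_{1,2}$ of \citet{faust}, which controls their semidefinite approximations of quantum relative entropy. Their preprint proves $E_K=O(K^{3/2}e^{-\pi\sqrt K})$ and conjectures $E_K=O(e^{-\pi\sqrt{2K}})$.

\begin{corollary}\label{cor:ff}
$E_K=\Theta(e^{-\pi\sqrt{2K}})$.
\end{corollary}
The proof is in Appendix~\ref{pf:ff}. We do not address their conjectures for other $\alpha$-divergences.

\subsection{Nonlinear Readouts}

A nonlinear readout escapes Lemma~\ref{lem:rational}: one can regress the class label and apply the logit. This needs outputs that are exponentially accurate in $\Delta$. The following statement, at one point $x$ and along one segment, shows that linear growth returns at any fixed relative training accuracy.

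\begin{proposition}[Inexact Outputs]\label{prop:readout}
Let $Q_w=(1-w)Q^0+wQ^1$, where $Q^0,Q^1$ are nonnegative quadratic polynomials on $\R^K$. Let $\eta\in(0,1)$, and let $\rho:\R^K\to\R$ be any function. Call $w\in(0,1)$ \emph{resolved} if $|\rho(h)-\log w|\le\eps$ for every $h$ with $Q_w(h)\le(1+\eta)\min Q_w$. Then the logarithms of the resolved values can be covered by intervals of total length at most $2K\log(1/\eta)+2(K+1)\eps$.
\end{proposition}
The proof is in Appendix~\ref{pf:readout}.

\section{Conclusion and Future Work}

For pointwise least-squares DRE of order one with an affine readout, the worst-case design problem has an exact solution. Each output carries $\cp(\eps)$ nats, the mixture path is optimal, and the best distribution-free error has order $e^{-2\pi\sqrt K}$.

The lower bounds concern population minimizers over unrestricted coefficients. They do not exclude better behavior on special families such as Gaussians, or from the inductive bias of a restricted network. The upper bounds do not claim that the mixture path is sample-efficient across a chasm. Two questions remain: the capacity of losses that couple different points $x$, and the best capacity under a constraint on the variance of the empirical loss.

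\appendix
\section*{Appendix}

\section{Conventions and Analytic Formulas}

\subsection{Jensen's Formula in a Strip}\label{app:jensen}

Let $S=\{z:0<\im z<\pi\}$, and let $\Theta\not\equiv0$ be holomorphic near $\overline S$. We consider two cases. Either $\Theta$ is $\omega$-periodic and $I=[0,\omega]$, or $\Theta\to1$ with $\log|\Theta|=O(|\re z|^{-2})$ at both ends of $\overline S$ and $I=\R$. In both cases
\[
J(y)=\int_I\log|\Theta(x+iy)|\dd x
\]
is continuous, convex and piecewise linear on $[0,\pi]$. On a line without zeros, $J'(y)$ is minus the increment of $\arg\Theta$ along $I+iy$. This is Littlewood's form of Jensen's formula \citep[\S3.8]{titchmarsh}.

We also use two elementary facts. If a holomorphic function is real on $\R$, its argument along a path just above $\R$ drops by $\pi$ at each real zero, counted with multiplicity. Also, $\im\sigma\ge0$ on $\overline S$ away from the pole at $i\pi$, and $\sigma$ is real on both edges.

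\subsection{Tapered Anchors}

\begin{lemma}\label{lem:taper}
For every $\gamma>0$ there is $C_\gamma$ such that, for every $K\ge1$, some anchor design with $K$ anchors, one of them $0$, satisfies
\[
|R(e^u)-u|\le C_\gamma\min(1,u^2)\,e^{\gamma|u|}\,e^{-\pi\sqrt{2\gamma K}}\qquad(u\in\R).
\]
\end{lemma}

\begin{proof}
Fix an integer $n\ge1$. For $0\le j<n$, divide each of $[j,j+1]$ and $[-j-1,-j]$ into $n_j=\lceil\gamma(n-j)/(2\pi^2)\rceil$ equal cells. The \emph{main} anchors are the cell endpoints. Add a \emph{spare} anchor at each integer in $[-n,n]$. The total number is at most $\gamma n^2/(2\pi^2)+O_\gamma(n)$.

Let $\kappa(v)=\log\coth(|v|/4)$. This function is even, is decreasing and convex on $(0,\infty)$, and has $\int\kappa=\pi^2$ and $\int|v|\kappa<\infty$. For $0<v\le1$ it satisfies $\log(4/v)\le\kappa(v)\le\log(5/v)$.

Suppose $u$ is not an anchor. On a cell that does not contain $u$, convexity shows that the mean of $\kappa(u-\cdot)$ over the two endpoints is at least its mean over the cell. On a cell of length $l\le1$ that contains $u$, the endpoint mean is at least $\log(4/l)$. The cell mean there is at most $\frac2l\int_0^{l/2}\kappa\le1+\log(10/l)$, so the deficit is below $2$. The density of cells at $v$ is at least $\gamma(n-|v|)/(2\pi^2)$ for every real $v$. Summing over cells and using $|v|\le|u|+|u-v|$ gives
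\[
\sum_{\text{main}}\kappa(u-u_k)\ge\frac{\gamma}{2\pi^2}\int\kappa(u-v)(n-|v|)\dd v-2\ge\frac\gamma2(n-|u|)-O_\gamma(1).
\]

Apply Lemma~\ref{lem:anchor}(iii), taking as $u_j$ the spare anchor between $0$ and $u$ that is closest to $u$. For $|u|\le n$, we have $(u-u_j)^2\le\min(1,u^2)$, and the product is $O_\gamma(e^{-\gamma(n-|u|)})$. For $|u|>n$, the error is at most $4(|u|-n)^2=O_\gamma(e^{\gamma(|u|-n)})$. In both cases the error is $O_\gamma(\min(1,u^2)e^{\gamma|u|-\gamma n})$.

For large $K$ we can take $n\ge\pi\sqrt{2K/\gamma}-O_\gamma(1)$ and add arbitrary anchors to reach $K$. For bounded $K$, the anchor $0$ gives error at most $4u^2$, which suffices after enlarging $C_\gamma$.
\end{proof}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:rational}}\label{pf:rational}

Fix $x$. Since $A_j\succeq0$, the kernel of $A$ equals $\bigcap_j\ker A_j$ for all $w\in(0,1)$. Restrict to its orthogonal complement, of dimension $K'\le K$, and project $b$ and $c$ onto it. There $A$ is positive definite and
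\[
c^\top A^{+}b=c^\top\operatorname{adj}(A)\,b\,/\det A .
\]
By \eqref{eq:poly}, the numerator and denominator are polynomials in $w$ of degree at most $mK'$. The denominator is positive on $(0,1)$. Adding $c_0$ preserves the degree bound. \qed

\subsection{Proof of Lemma~\ref{lem:anchor}}\label{pf:anchor}

The fitted time score is the projection $f_r$ of $s_r$ onto $\mathcal V$ in $L^2(D_r\dd t)$, and $R(r)=\int_0^1f_r$.

\textit{(i)} Choose a basis $\phi_i$ of $\mathcal V$ with $\int\phi_i\phi_j=\delta_{ij}$ and $\int t\phi_i\phi_j=t_i\delta_{ij}$. Then $t_i\in(0,1)$. In this basis $A=p_0\operatorname{diag}(D_r(t_i))$ and $b_i=p_0(r-1)\int\phi_i$. The formula follows with $a_i=(\int\phi_i)^2$. If $0$ is an anchor, then $1\in\mathcal V$, and Parseval's identity gives $\sum a_i=1$.

\textit{(ii)} For $r\ne1$, use $D_rs_r=r-1$, $\int s_r=\log r$ and orthogonality to get
\begin{equation}\label{eq:error}
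\log r-R(r)=\frac{1}{r-1}\int_0^1D_rs_r(s_r-f_r)=\frac1{r-1}\min_{f\in\mathcal V}\int_0^1D_r(s_r-f)^2 .
\end{equation}
This has the sign of $u$, and the choice $f=0$ bounds its absolute value by $|u|$. The other claims hold because $s_{r_k}\in\mathcal V$ and because adding anchors enlarges $\mathcal V$.

\textit{(iii)} The reflection $t\mapsto1-t$ changes the signs of $u$, of the anchors and of the estimate. We may therefore assume $r>1$. We may also assume that $u$ is not an anchor. Define
\[
\beta(z)=\prod_{k\ne j}\frac{\sqrt z-\sqrt{r_k}}{\sqrt z+\sqrt{r_k}},\qquad T=\frac{\beta+\beta^{-1}}2,\qquad B(z)=\frac{z\,(r-r_j)}{r\,(z-r_j)}\,\frac{T(z)}{T(r)} .
\]
The function $T$ is even in $\sqrt z$. Hence $B$ is a real polynomial of degree at most $K$ divided by $\prod_k(z-r_k)$, and $B(r)=1$. On the negative axis $|\beta|=1$, so $|T|\le1$ there. Also $|T(r)|\ge1/(2|\beta(r)|)$.

Substitute $z=1-1/t$, so that $D_r(t)=t(r-z)$. Then $B$ becomes a polynomial in $t$ of degree at most $K$ divided by $\prod_kD_{r_k}$, and $1-B$ vanishes at the root of $D_r$. Thus $f=(1-B)s_r$ belongs to $\mathcal V$. Insert it in \eqref{eq:error} and write $z=-y$:
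\begin{align*}
\log r-R(r)&\le(r-1)\int_0^\infty\frac{B(-y)^2\dd y}{(y+1)(y+r)}\\
&\le4\beta(r)^2\,\frac{(r-r_j)^2}{r}\int_0^\infty\frac{\dd y}{(y+r_j)(y+r)}
=4\beta(r)^2\Big(1-\frac{r_j}r\Big)(u-u_j).
\end{align*}
Finally, $1-r_j/r\le u-u_j$ and $\beta(r)=\prod_{k\ne j}\tanh\frac{u-u_k}4$. \qed

\subsection{Proof of Theorem~\ref{thm:law}}\label{pf:law}

Write $\Phi(z)=R(e^z)-z$.

\textit{Step 1: If $\im\zeta\notin\{0,-\pi\}$, the equation $\Phi=\zeta$ has at most $n+1$ solutions in $S$.}
Write $R=P/Q$ with coprime real polynomials. Under $w=e^z$, the solutions correspond to the zeros in the upper half-plane of
\[
F(w)=P(w)-(\zeta+\log w)Q(w),\qquad0\le\arg w\le\pi .
\]
We apply the argument principle to a half-annulus with small inner radius and large outer radius.

On the positive axis $\im F=-(\im\zeta)Q$, and on the negative axis $\im F=-(\im\zeta+\pi)Q$. So on these half-axes $\im F$ vanishes only at zeros of $Q$, where $F=P\ne0$. These zeros cut the two half-axes into at most $n+2$ intervals. On each interval $\arg F$ changes by at most $\pi$.

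At infinity, $F\sim cw^k(\log w)^j$ with $c\ne0$, $k\le n$ and $j\in\{0,1\}$. The outer arc therefore contributes at most $n\pi+o(1)$. At the origin, $F\sim-Q(0)\log w$ if $Q(0)\ne0$, and $F\to P(0)\ne0$ otherwise. The inner arc contributes $o(1)$. The total is at most $2\pi(n+1)+o(1)$, which proves the claim.

\textit{Step 2: A test function.}
On $H=\{\im\zeta>-\pi\}$, let $G(\zeta)=\log|(\zeta+2\pi i)/\zeta|$. Then $G>0$ on $H$, $G$ tends to $0$ at $\partial H$ and at infinity, and $2G=\Lambda$ on $\R$.

Let $\chi$ be smooth with $\chi(0)=0$. Assume that $\chi'$ has compact support in $(0,\infty)$, rises monotonically to $1$, and then falls monotonically to $0$. Put $\psi=\chi\circ G$ on $H$ and $\psi=0$ elsewhere. This function is smooth, is constant near $0$, and has compact support in $H$. Away from $0$, its Laplacian is $\nabla^2\psi=\chi''(G)|\nabla G|^2$. The conformal map $\xi=\zeta/(\zeta+2\pi i)$ sends $H$ to the unit disc and $G$ to $-\log|\xi|$. Polar coordinates then give
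\begin{equation}\label{eq:mass}
\iint(\nabla^2\psi)_+=2\pi\int_0^\infty(\chi'')_+=2\pi .
\end{equation}

\textit{Step 3: Green's identity.}
Let $v=\psi\circ\Phi$, with $v=0$ at the poles of $\Phi$. It is smooth on $\overline S$. It vanishes for large $|\re z|$, because $|\Phi|\to\infty$ at both ends of the strip. It also vanishes near the upper edge, because $\Phi$ maps that edge into $\partial H\cup\{\infty\}$. Integration by parts gives the equality in
\[
\int_\R v(x)\dd x=\iint_Sy\,\nabla^2v\dd x\dd y\le\pi\iint_S(\nabla^2\psi)_+(\Phi)\,|\Phi'|^2\dd x\dd y\le2\pi^2(n+1).
\]
The last inequality uses the change of variables $\zeta=\Phi(z)$, Step 1 and \eqref{eq:mass}. Let $\chi$ tend to the identity on $(0,\infty)$. Fatou's lemma gives $\int G(\Phi)\le2\pi^2(n+1)$, which is the stated inequality.

\textit{Step 4: Equality.}
Let $R$ come from $n$ distinct nonzero anchors. By Lemma~\ref{lem:anchor}(i) and \eqref{eq:sigmoid}, $\im\Phi\ge-\pi$ on $\overline S$ away from poles, with equality on the upper edge. Moreover $\Phi(z)=-z+O(1)$ at both ends. Hence $\Theta=\Phi/(\Phi+2\pi i)$ satisfies the hypotheses of Appendix~\ref{app:jensen} with $I=\R$, and $J(\pi)=0$.

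By Lemma~\ref{lem:anchor}(ii), $\Phi$ vanishes at $0$ and vanishes to even order at each anchor. It thus has at least $2n+1$ real zeros. Just above $\R$, the argument of $\Phi$ drops by at least $(2n+1)\pi$, while that of $\Phi+2\pi i$ rises by $\pi$. So $J'(0+)\ge2\pi(n+1)$. By convexity,
\[
\int_\R\Lambda(\Phi)=-2J(0)\ge2\pi J'(0+)\ge4\pi^2(n+1).
\]
Together with Step 3, this proves equality. \qed

\subsection{Proofs of Lemma~\ref{lem:saw} and Corollary~\ref{cor:measure}}\label{pf:saw}

\textit{Part (i).}
The Fourier transform of $\sigma'$ is $\pi\xi/\sinh(\pi\xi)$. Poisson summation for $\Psi_\omega'$, with $\Psi_\omega(0)=0$, gives the series in \eqref{eq:saw}. The series shows that $\amp$ is continuous and positive, and that
\[
\amp(\omega)=4\pi e^{-2\pi^2/\omega}\big(1+O(e^{-2\pi^2/\omega})\big)\qquad(\omega\to0).
\]

Let $\theta=\omega/\omega'<1$. The function $\sinh(\theta\xi)/\sinh\xi$ is the Fourier transform of the positive kernel $\frac{\sin\pi\theta}{2(\cosh\pi y+\cos\pi\theta)}$, which has mass $\theta$. Comparing Fourier coefficients shows that $v\mapsto\Psi_\omega(\omega v)$ is the convolution of $v\mapsto\Psi_{\omega'}(\omega'v)$ with a positive kernel of mass $\theta$. Hence $\amp(\omega)\le\theta\,\amp(\omega')$. So $\amp$ is strictly increasing and unbounded, and part (i) follows.

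\textit{Part (ii).}
On $\overline S$ we have $\im\Psi_\omega\ge-\pi$ away from poles, with equality on the upper edge. Thus
\[
\Theta=\frac{\Psi_\omega-c}{\Psi_\omega-c+2\pi i}
\]
is periodic and holomorphic near $\overline S$, and $J(\pi)=0$.

On the upper edge, $\Psi_\omega=\phi(x)-i\pi$, where $\phi$ decreases from $+\infty$ to $-\infty$ on $(0,\omega)$. So $\arg\Theta$ drops by $2\pi$ over a period, and $J'(\pi-)=2\pi$.

Since $\Psi_\omega$ is odd and $|c|<\amp(\omega)$, the numerator of $\Theta$ has at least two real zeros per period. The denominator stays in the upper half-plane. Therefore $J'(0+)\ge2\pi$. Convexity forces $J'\equiv2\pi$, and the integral in (ii) equals $-2J(0)=4\pi^2$.

\textit{The corollary.}
Put $\omega=\cp(\eps)$ and $\Phi(u)=R(e^u)-u$. Apply Theorem~\ref{thm:law} to $R-\Psi_\omega(v)$ for each fixed $v$, and integrate over $v\in[0,\omega]$:
\[
\int_\R\int_0^\omega\Lambda\big(\Phi(u)-\Psi_\omega(v)\big)\dd v\dd u\le4\pi^2(n+1)\,\omega .
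\]
The inner integral is nonnegative, and it equals $4\pi^2$ whenever $|\Phi(u)|<\eps$. The set $\{|\Phi|=\eps\}$ is countable, because $\Phi$ is meromorphic and nonconstant. \qed

\subsection{Proof of Theorem~\ref{thm:capacity}}\label{pf:capacity}

\textit{Step 1: A prior under which the log-ratio is uniform.}
Fix $0<\Delta'<\Delta$ and put $\theta=e^{\Delta'-\Delta}$. For large $M$, partition $\R^d$ into sets $B_1,\dots,B_M$ of $p_0$-mass $1/M$, and let $q_i=Mp_0\mathbf 1_{B_i}$. Let $Y_1,\dots,Y_M$ be independent, each with density $1/(\Delta'y^2)$ on $[1,e^{\Delta'}]$ and the remaining mass at $0$. Then $\E Y_i=1$.

Put $T=\sum_jY_j$ and $T_i=T-Y_i$. The event $\mathcal E=\{T\ge\theta M\}$ has probability tending to one. On $\mathcal E$, define
\[
p_1=\sum_iw_iq_i,\qquad w_i=Y_i/T .
\]
Then $r=Mw_i\le e^\Delta$ on $B_i$, so $p_1\in\mathcal P_\Delta$. Also $T_i\ge\theta M-e^\Delta>0$.

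\textit{Step 2: The converse.}
Write $p_1=w_iq_i+(1-w_i)q_i'$, where $q_i'=\sum_{j\ne i}Y_jq_j/T_i$ does not depend on $Y_i$. The pilot sample meets $B_i$ with probability at most $Ne^\Delta/M$. Given that it misses $B_i$, it is an independent sample from $q_i'$.

Fix $(Y_j)_{j\ne i}$, the seed, a pilot sample from $q'_i$, and a point $X\sim q_i$. By Lemma~\ref{lem:rational}, the estimate at $X$ equals $R_i(Mw_i)$, where $R_i$ has degree at most $mK$ and does not depend on $Y_i$. If $s$ denotes the infimum in part (i), then
\[
s\Pr(\mathcal E)\le\frac{Ne^\Delta}{M}+\sum_{i=1}^M\E\Big[\mathbf 1_{\mathcal E}\,w_i\,\mathbf 1\big\{|R_i(Mw_i)-\log(Mw_i)|\le\eps\big\}\Big].
\]
Integrate first over $y=Y_i$. The substitution $u=\log\frac{My}{y+T_i}$ gives
\[
\frac{y}{y+T_i}\cdot\frac{\dd y}{\Delta'y^2}=\frac{\dd u}{\Delta'T_i}.
\]
By Corollary~\ref{cor:measure}, each summand is at most $(mK+1)\cp(\eps)/(\Delta'(\theta M-e^\Delta))$. Let $M\to\infty$ and then $\Delta'\uparrow\Delta$. This proves (i), and hence $K^\star\ge(1-\delta)\Delta/\cp(\eps)-1$.

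\textit{Step 3: A matching quadrature rule.}
Fix $\omega<\cp(\eps)$ and $0<\delta'<\delta$, and put $l=\sqrt\Delta$. Regard $[0,\Delta]$ as a circle and choose a uniformly random arc of length $\delta'\Delta$. Remove $[0,l]$ from the arc and call the result $U$. On the line, $U$ consists of at most two intervals.

Start with an atom of weight $\omega$ at each point of $\omega\mathbb Z$. Delete the atoms outside $[-2l,\Delta+l]$. In each component of $U$, move all atoms onto one of them and add their weights. This leaves atoms at distinct points $v_k$ with weights $a_k>0$, and their number is at most $((1-\delta')\Delta+4l)/\omega+5$. Define
\[
F(u)=\sum_ka_k\big[\sigma(u-v_k)-\sigma(-v_k)\big].
\]

Suppose $u\in[-l,\Delta]$ is at distance at least $l$ from $U$. Moving an atom changes its term by at most $2\omega e^{-l}$. The deleted atoms contribute $O_\omega(e^{-l})$ in total. Hence
\[
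|F(u)-u|\le\amp(\omega)+O_\omega(\Delta e^{-l})\le\eps
\]
for large $\Delta$.

Under $p_1$, the event $\log r<-l$ has probability at most $e^{-l}$. Each fixed $u\le\Delta$ is at distance less than $l$ from $U$ with probability at most $\delta'+2l/\Delta$. So for large $\Delta$ the estimate $F(\log r)$ fails with probability at most $\delta$, uniformly over $\mathcal P_\Delta$. By \eqref{eq:sigmoid}, this estimate is the quadrature rule
\[
F(\log r)=\sum_ka_k'\,s_r(t_k),\qquad t_k=\sigma(-v_k),\quad a_k'=a_kt_k(1-t_k).
\]
Letting $\omega\uparrow\cp(\eps)$ and $\delta'\uparrow\delta$ proves the limit in (ii).

\textit{Step 4: Realization by OS-DRE.}
Choose disjoint intervals $I_k\subset(0,1)$, centered at $t_k$, with $|I_k|\le a_k'$. Let $g_k(t)=e^{\theta_kt}\mathbf 1_{I_k}(t)$. Set $\lambda=g_k^{-2}$ on $I_k$ and $\lambda=1$ elsewhere. On the mixture path, $A$ is diagonal with $A_{kk}=|I_k|p_{t_k}$, and $b_k=(p_1-p_0)\int_{I_k}g_k^{-1}$. Thus \eqref{eq:osdre} equals
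\[
\sum_k\Big(\frac1{|I_k|}\int_{I_k}g_k\int_{I_k}g_k^{-1}\Big)s_r(t_k).
\]
The factor in parentheses is continuous in $\theta_k$, equals $|I_k|$ at $\theta_k=0$, and is unbounded. Choose $\theta_k$ so that it equals $a'_k$. \qed

\subsection{Proof of Theorem~\ref{thm:learned}}\label{pf:learned}

\textit{Step 1: The temporal profile.}
Write $\alpha=\cos(\pi t/2)$, $\beta=\sin(\pi t/2)$ and $k(a,y)=e^{ay-a^2/2}$. Every component of $p_t$ has covariance $I$. Up to a factor independent of $t$, the density $p_t(x)$ equals $F+\sum_iw_iF_i$, where
\[
F=\sum_lk(\beta L,x_l),\qquad
F_i=k(\alpha L,x_i)\Big[e^{-\alpha\beta L^2}k(\beta L,x_i)+\sum_{l\ne i}k(\beta L,x_l)\Big].
\]
In particular $F_i\le k(\alpha L,x_i)F$.

Draw $z\sim\mathcal N(0,I)$, and let $x^{(j)}$ be $L\mathbf e_1+z$ with coordinates $1$ and $j$ exchanged. For uniform $j$, the point $x^{(j)}$ has law $p_1$. Outside an event of probability $2/d$ we have $\|z\|_\infty\le a:=2\sqrt{\log d}$. Fix such a $z$, and take $\Delta$ large enough that $L\ge2a$.

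At $x=x^{(j)}$, the functions $F$ and $F_\ast:=F_j$ do not depend on $j$. Split the profile into
\[
W=F+w_jF_\ast\qquad\text{and}\qquad E=\sum_{i\ne j}w_iF_i .
\]
For $i\ne j$ we have $k(\alpha L,x_i)\le e^{a^2/2}=d^2$, so $0\le E\le\eta W$ with $\eta=d^3e^{-2\Delta}$.

Each summand of $F$ or $F_i$ has the form $\exp(\langle\mu_t,x\rangle-|\mu_t|^2/2)$, with $\mu_t$ supported on at most two coordinates. It is at most $d^2e^{(L+a)^2/2}$, and its logarithmic derivative in $t$ is $O(L^2)$. Also $W\ge k(\beta L,L+z_1)\ge1$. Therefore, with $B=O(\Delta)$,
\begin{equation}\label{eq:profile}
1\le W\le e^{3.5\Delta+o(\Delta)},\qquad|\dot W|\le BW,\qquad|\dot E|\le BE .
\end{equation}

\textit{Step 2: Discarding $E$, uniformly over dictionaries.}
Let $f$ and $\tilde f$ in $\operatorname{span}\{g_k\}$ be the fitted time scores for the profiles $W$ and $W+E$. Write $\|\phi\|^2=\int\lambda W\phi^2$. Since $f$ is a projection of $\dot W/W$, we have $\|f\|\le B\|1\|$. Subtracting the two sets of normal equations gives
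\[
\int\lambda(W+E)(\tilde f-f)\,\phi=\int\lambda(\dot E-Ef)\,\phi\qquad\text{for all }\phi\in\operatorname{span}\{g_k\}.
\]
The choice $\phi=\tilde f-f$ yields $\|\tilde f-f\|\le2\eta B\|1\|$. By Cauchy--Schwarz, \eqref{eq:profile} and the assumption on $\lambda$,
\[
\Big|\int_0^1(\tilde f-f)\Big|\le2\eta B\Big(\int\lambda W\int\frac1{\lambda W}\Big)^{1/2}\le e^{-\Delta/8+o(\Delta)} .
\]
The normal equations for $f$ are affine in $w_j$. As in Lemma~\ref{lem:rational}, we conclude that $\lh(x^{(j)})=R(w_j)+o(1)$. Here $R$ has degree at most $K$, has no positive pole, and does not depend on $j$.

\textit{Step 3: The true ratio.}
Put $k_\ast=k(L,L+z_1)=e^{3.5\Delta+o(\Delta)}$. At $t=1$, the profile $W+E$ equals $(1+o(1))k_\ast$. At $t=0$, it equals $(1+o(1))\,d\,w_jk_\ast$, because $w_jk_\ast\ge e^{\Delta/2-o(\Delta)}$. Thus
\[
\log r(x^{(j)})=u_j+o(1),\qquad u_j=-\log(d\,w_j).
\]
The numbers $u_j$ have spacing $\Delta/d$. All error terms are uniform in $j$, $z$, $\lambda$ and the dictionary.

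\textit{Step 4: Counting.}
Success at $x^{(j)}$ requires $u_j\in\mathcal G=\{u:|R(e^{-u}/d)-u|\le\eps'\}$, where $\eps'=\eps+o(1)$. By Corollary~\ref{cor:measure}, $|\mathcal G|\le(K+1)\cp(\eps')$.

The derivative of $R(e^{-u}/d)-u$ is a nonzero rational function of $e^u$ of degree at most $2K$. So $\mathcal G$ has at most $2K+1$ components, and it contains at most $|\mathcal G|d/\Delta+2K+1$ of the $u_j$. The success probability is therefore at most
\[
\frac{(K+1)\cp(\eps')}{\Delta}+\frac{2K+3}{d}.
\]
The theorem follows from $d\ge\Delta^2$ and the continuity of $\cp$. \qed

\subsection{Proof of Theorem~\ref{thm:risk}}\label{pf:risk}

\textit{Lower bound.}
Put $L=2\pi\sqrt{mK+1}$. Let $\Phi(u)=R(e^u)-u$, where $R$ has degree at most $mK$. We have $\log\Phi^2\ge\log(4\pi^2)-\Lambda(\Phi)$, and Theorem~\ref{thm:law} gives $\int\Lambda(\Phi)\le L^2$. By Jensen's inequality,
\begin{equation}\label{eq:weighted}
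\int_{-L}^Le^{-|u|}\Phi^2\dd u\ge2L\exp\Big(\frac1{2L}\int_{-L}^L\big(\log\Phi^2-|u|\big)\dd u\Big)\ge8\pi^2Le^{-L}.
\end{equation}

Take $M\ge2(N+1)e^L$. Partition $\R^d$ into a set $B_0$ of $p_0$-mass $1/2$ and sets $B_1,\dots,B_M$ of mass $1/(2M)$. Let $Y_1,\dots,Y_M$ be independent. Each $\log Y_i$ has density $e^{-\max(u,0)}/(2L+2)$ on $[-L,L]$, and $Y_i=0$ with the remaining probability. Then $\E Y_i\le1/2$.

When $\sum_iY_i\le2M$, define $p_1\in\mathcal P$ by $r=Y_i$ on $B_i$ and $r=2-\sum_iY_i/M$ on $B_0$. The supremum in (i) is at least the mean risk under this prior, with the other outcomes counted as zero.

Fix $i$. By Markov's inequality, $\sum_{j\ne i}Y_j\le M$ with probability at least $1/2$. Condition on such values. Every $Y_i\in[0,2e^L]$ is then admissible, and $p_1$ is affine in $Y_i$. All these densities dominate a common function of integral $1-e^L/M$. So, on an event of probability $(1-e^L/M)^N\ge1/2$, the pilot sample can be drawn independently of $Y_i$. On that event, Lemma~\ref{lem:rational} shows that the estimate at each point of $B_i$ is a rational function of $Y_i$ of degree at most $mK$.

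On $B_i$ we have $\min(p_0,p_1)=p_0\min(1,Y_i)$, and $e^{-\max(u,0)}\min(1,e^u)=e^{-|u|}$. Applying \eqref{eq:weighted} and summing over $i$, the mean risk is at least
\[
M\cdot\frac1{2M}\cdot\frac12\cdot\frac12\cdot\frac{8\pi^2Le^{-L}}{2L+2}\ge e^{-L}.
\]

\textit{Upper bound.}
Use Lemma~\ref{lem:taper} with $\gamma=1/2$. Since $\min(p_0,p_1)=\max(p_0,p_1)e^{-|u|}$, the population minimizer $h^\star$ has risk at most $2C_{1/2}^2e^{-2\pi\sqrt K}$.

For any other $h$, Cauchy--Schwarz in $t$ and the bound $p_t\ge\min(p_0,p_1)$ give
\[
\int\min(p_0,p_1)\langle h-h^\star,\bar g\rangle^2\dd x\le\iint p_t\,\langle h-h^\star,g(t)\rangle^2\dd t\dd x=\mathcal L(h)-\mathcal L(h^\star).
\]
Both losses are finite, because $h^\star$ is bounded by the diagonal form in Appendix~\ref{pf:anchor}. Combine the two bounds using $(a+b)^2\le2a^2+2b^2$. \qed

\subsection{Proof of Corollary~\ref{cor:ff}}\label{pf:ff}

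For a candidate sum $f(r)=\sum_ib_i(r-1)^2/D_r(t_i)$, put $R(r)=(f(r)+r-1)/r$ and $\Phi(u)=R(e^u)-u$. The expression under the supremum in $E_K$ equals $|\Phi(u)|/(2\sinh^2(u/2))$.

If this expression is at most $E$ everywhere, then $|\Phi|\le Ee^{|u|}$. Hence $\Lambda(\Phi)\ge2(\log(2\pi/E)-|u|)_+$. Since $R$ has degree at most $K+1$, Theorem~\ref{thm:law} gives $E\ge2\pi e^{-\pi\sqrt{2(K+2)}}$.

Conversely, take $R$ from Lemma~\ref{lem:taper} with $\gamma=1$. Since $\sum a_i=1$ in Lemma~\ref{lem:anchor}(i),
\[
rR(r)-r+1=\sum_ia_i(1-t_i)\frac{(r-1)^2}{D_r(t_i)}.
\]
This is an admissible sum, after an arbitrarily small change if some $a_i$ vanish. The bound $\min(1,u^2)e^{|u|}=O(\sinh^2(u/2))$ now gives $E_K=O(e^{-\pi\sqrt{2K}})$. \qed

\subsection{Proof of Proposition~\ref{prop:readout}}\label{pf:readout}

Two positive semidefinite forms can be diagonalized simultaneously. In suitable linear coordinates,
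\[
Q^0=c^0+\sum_k\alpha_k(h_k-a_k)^2,\qquad Q^1=c^1+\sum_k\beta_k(h_k-b_k)^2,
\]
with $c^0,c^1,\alpha_k,\beta_k\ge0$. Put $v=w/(1-w)$, so that $Q_w$ is proportional to $Q^0+vQ^1$.

If $\alpha_k\beta_k=0$, one value of $h_k$ is optimal for every $v$. Otherwise, let $v_k=\alpha_k/\beta_k$. The choice $h_k=a_k$ makes the contribution of coordinate $k$ equal to $1+v/v_k$ times its minimum. The choice $h_k=b_k$ makes it $1+v_k/v$ times its minimum.

Remove the at most $K$ intervals $|\log v-\log v_k|<\log(1/\eta)$. In the variable $\log w$, each has length at most $2\log(1/\eta)$. On each of the at most $K+1$ remaining intervals, a single vector $h$ satisfies $Q_w(h)\le(1+\eta)\min Q_w$ throughout. The resolved values there satisfy $|\log w-\rho(h)|\le\eps$, so their logarithms lie in an interval of length $2\eps$. \qed

\begin{thebibliography}{99}

\bibitem[Bach(2026)]{bach}
F.~Bach. A spectral framework for closed-form relative density estimation. arXiv:2605.10668, 2026.

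\bibitem[Beckermann et~al.(2022)]{beckermann}
B.~Beckermann, J.~Bisch, and R.~Luce. On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices. \emph{Numerical Algorithms}, 91, 2022.

\bibitem[Chen et~al.(2025)]{d3re}
W.~Chen, S.~Li, J.~Li, J.~Yang, J.~Paisley, and D.~Zeng. Dequantified diffusion-Schr\"odinger bridge for density ratio estimation. In \emph{ICML}, 2025.

\bibitem[Chen et~al.(2026a)]{mvp}
W.~Chen, J.~Li, S.~Li, Z.~Lin, J.~Yang, J.~Paisley, and D.~Zeng. A minimum variance path principle for accurate and stable score-based density ratio estimation. arXiv:2602.00834, 2026.

\bibitem[Chen et~al.(2026b)]{osdre}
W.~Chen, Q.~Zhao, J.~Paisley, J.~Yang, and D.~Zeng. One-step score-based density ratio estimation. arXiv:2604.10672, 2026.

\bibitem[Choi et~al.(2022)]{choi}
K.~Choi, C.~Meng, Y.~Song, and S.~Ermon. Density ratio estimation via infinitesimal classification. In \emph{AISTATS}, 2022.

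\bibitem[Faust and Fawzi(2023)]{faust}
O.~Faust and H.~Fawzi. Rational approximations of operator monotone and operator convex functions. arXiv:2305.12405, May 2023.

\bibitem[Ganelius(1979)]{ganelius}
T.~Ganelius. Rational approximation to $x^\alpha$ on $[0,1]$. \emph{Analysis Mathematica}, 5, 1979.

\bibitem[Gonchar(1969)]{gonchar69}
A.~A. Gonchar. Zolotarev problems connected with rational functions. \emph{Math.\ USSR-Sbornik}, 7, 1969.

\bibitem[Gonchar(1978)]{gonchar78}
A.~A. Gonchar. On the speed of rational approximation of some analytic functions. \emph{Math.\ USSR-Sbornik}, 34, 1978.

\bibitem[Guth et~al.(2025)]{guth}
F.~Guth, Z.~Kadkhodaie, and E.~P. Simoncelli. Learning normalized image densities via dual score matching. In \emph{NeurIPS}, 2025.

\bibitem[Kanamori et~al.(2009)]{kanamori}
T.~Kanamori, S.~Hido, and M.~Sugiyama. A least-squares approach to direct importance estimation. \emph{JMLR}, 10, 2009.

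\bibitem[Levin and Saff(1993)]{levin}
A.~L. Levin and E.~B. Saff. $L_p$ extensions of Gonchar's inequality for rational functions. \emph{Russian Acad.\ Sci.\ Sbornik Math.}, 76(1):199--210, 1993.

\bibitem[McAllester and Stratos(2020)]{mcallester}
D.~McAllester and K.~Stratos. Formal limitations on the measurement of mutual information. In \emph{AISTATS}, 2020.

\bibitem[Newman(1964)]{newman}
D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math.\ J.}, 11, 1964.

\bibitem[Rhodes et~al.(2020)]{rhodes}
B.~Rhodes, K.~Xu, and M.~U. Gutmann. Telescoping density-ratio estimation. In \emph{NeurIPS}, 2020.

\bibitem[Titchmarsh(1939)]{titchmarsh}
E.~C. Titchmarsh. \emph{The Theory of Functions}. Oxford University Press, second edition, 1939.

\bibitem[Trefethen and Weideman(2014)]{trefethen}
L.~N. Trefethen and J.~A.~C. Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Review}, 56, 2014.

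\bibitem[Yamada et~al.(2013)]{yamada}
M.~Yamada, T.~Suzuki, T.~Kanamori, H.~Hachiya, and M.~Sugiyama. Relative density-ratio estimation for robust distribution comparison. \emph{Neural Computation}, 25, 2013.

\bibitem[Yu et~al.(2025)]{yu}
H.~Yu, A.~Klami, A.~Hyv\"arinen, A.~Korba, and O.~Chehab. Density ratio estimation with conditional probability paths. In \emph{ICML}, 2025.

\end{thebibliography}

\end{document}
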